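\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\smin}{s_{\min}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
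\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The two-thirds threshold for local Whittle estimation\\ with a general phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At low frequencies, a multivariate long-memory time series is described by one memory parameter per component and by a Hermitian matrix of magnitudes and phases. Local Whittle estimation fits all these parameters jointly from $n$ complex coefficients. We determine how many series can be fitted in this way. Let the dimension $p$ satisfy $p/n\to c\in(0,1)$, with no sparsity assumption. The estimator has a sharp transition at $c=2/3$. For $c<2/3$, the global minimizer of the criterion is consistent. For Gaussian series and finitely many octaves, it converges at the same rate as for a single series. For $c>2/3$, the Whittle likelihood is unbounded with probability tending to one, and all the points where it is infinite are far from the true value. The result holds for unconstrained minimization with Gaussian series, and for sufficiently large compact parameter sets with linear series. It covers the usual Fourier-based estimator, as well as quasi-analytic filters which allow for non-stationarity.
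\end{abstract}

\setlength{\parindent}{0pt}
\setlength{\parskip}{0.6\baselineskip}

\section{Introduction}

Data sets in neuroscience and finance often consist of tens or hundreds of long-memory time series. \citet{AG24} describe such data by a vector of memory parameters and a complex long-run covariance matrix, and estimate them jointly with a local Whittle criterion. Their application involves $p=51$ fMRI signals of length $3600$. Only low-frequency coefficients enter the criterion. Starting from the fourth scale, as in their simulations, a record of this length provides fewer than $450$ coefficients per signal. The dimension is thus not negligible, and one would like to know how large it may be.

Let $X=\{X(t),\,t\in\Z\}$ be a process in $\R^p$, observed at $t=1,\dots,N$. The dimension and the law of $X$ depend on $N$, but the constants below do not. Denote the lag operator by $\mathbb L$ and the Frobenius norm by $\|\cdot\|_F$.
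\begin{enumerate}[label=(M-\arabic*)]
\item\label{M1} For an integer $M\geq0$, the process $U(t)=(1-\mathbb L)^MX(t+M)$ is centered and stationary, with spectral density
\[
|2\sin(\lambda/2)|^{2M}\,\diag(\lambda^{-d^0_\ell})\,G(\lambda)\,\diag(\lambda^{-d^0_\ell}),\qquad 0<\lambda\leq\pi,
\]
where $\max_\ell|d^0_\ell|\leq\bar d<M+1/2$.
\item\label{M2} There are $g,\beta,C_f>0$ and a Hermitian matrix $\Theta$ such that the eigenvalues of $G(\lambda)$ lie in $[g,1/g]$ and $\|G(\lambda)-\Theta\|_F\leq C_f\sqrt p\,\lambda^\beta$.
\item\label{M3} Either $U$ is Gaussian, or $U(t)=\sum_{u\in\Z}A(u)\epsilon(t-u)$ with $\sum_u\|A(u)\|_F^2<\infty$. In the second case the variables $\epsilon_j(t)$ are independent, with a common sub-Gaussian law of mean $0$ and variance $1$ which does not depend on $N$.
\end{enumerate}
The entries $\Theta_{\ell\ell'}=\Omega_{\ell\ell'}\rme^{\rmi\phi_{\ell\ell'}}$ give the magnitude and the phase of the coupling between two components. The phases are arbitrary, and neither $\Theta$ nor $\Theta^{-1}$ is assumed to be sparse. Given the eigenvalue bounds, the second part of \ref{M2} follows from the entrywise regularity condition of \citet{AG24}.

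For a single series, local Whittle estimation goes back to \citet{Kunsch87} and \citet{Robinson95}, and its wavelet version was studied by \citet{MRT08}. Multivariate procedures with a prescribed phase were given by \citet{Lobato99}, \citet{Shimotsu07} and \citet{AG16}. A general phase was treated with Fourier coefficients by \citet{Robinson08} and \citet{BKP20}, and with quasi-analytic wavelets by \citet{AG24}. In all these works $p$ is fixed.

In high dimension, the closest work is that of \citet{BDP23}, who estimate a sparse matrix $\Theta$ or $\Theta^{-1}$. They replace the joint estimator of the memory parameters by $p$ univariate ones. As they explain (Remark 2.2 of the arXiv version), the available bounds on the log-determinant in the joint criterion would require $p$ to be much smaller than the number of frequencies. \citet{ABDW21} estimate the exponents of a fixed number of latent series observed in high-dimensional noise. Related anomalies of the likelihood are known in other models. \citet{McCullagh08} showed that, for parallel series sharing one autocorrelation parameter, the information in the profile likelihood decreases once the number of series exceeds half their length. \citet{GSC01} observed that likelihood methods for seemingly unrelated regressions can need more observations than two-stage methods. \citet{CS20} found the threshold for the existence of the maximum likelihood estimator in logistic regression, where the problem is convex.

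This paper finds the exact range of dimensions in which the joint estimator works. With $n$ coefficients per series, the estimated covariance matrix at the true value is well conditioned as long as $p/n\to c<1$. We show that the estimator itself is consistent for $c<2/3$ and fails for $c>2/3$. Both statements concern the global behavior of a non-convex random function of $p$ variables, and neither can be obtained from an expansion around the true value.

Section~\ref{sec:filters} defines the coefficients, and Section~\ref{sec:approx} compares them with independent Gaussian vectors. The estimator and the main theorem are presented in Section~\ref{sec:est}. All proofs are collected in the appendices.

\section{Quasi-analytic transform of the process}
\label{sec:filters}

Let $h:\R\to[0,1]$ vanish outside $(0,1+\eta_0]$, where $0\leq\eta_0<1$, and satisfy $\sum_{j\in\Z}h(x+j)^2=1$. Put $T=\lfloor(N-M)/(1+\eta_0)\rfloor$ and $\lambda_k=2\pi k/T$. The coefficients of the process are the vectors
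\[
W_k=\frac{|2\sin(\lambda_k/2)|^{-M}}{\sqrt{2\pi T}}\sum_{t}h(t/T)\,\rme^{-\rmi t\lambda_k}\,U(t)\in\CC^p .
\]
We keep the $\Delta$ octaves below the frequency $\lambda_m$, where $\Delta\in\{1,2,\dots,\infty\}$ is fixed. These are the $n=m-m_0$ indices
\[
m_0<k\leq m,\qquad m_0=\lfloor2^{-\Delta}m\rfloor .
\]
Throughout, $m\to\infty$ and $m\log^3(N)/N\to0$.

\begin{definition}\label{def:settings}
In the \emph{quasi-analytic setting}, $h$ is infinitely differentiable, $M$ is arbitrary and $\Delta<\infty$. In the \emph{Fourier setting}, $h$ is the indicator of $(0,1]$, $\eta_0=M=0$ and $\Delta\leq\infty$.
\end{definition}

The Fourier setting with $\Delta=\infty$ gives the usual coefficients at the first $m$ Fourier frequencies. For the quasi-analytic setting one can take $h(x)=\sin s(x)\cos s(x-1)$, where $s$ increases smoothly from $0$ to $\pi/2$ on $[0,\eta_0]$ and is constant elsewhere. Such windows are those of \citet{CM91}, and tapering after differencing follows \citet{HC00}. As with common-factor wavelets, the filters have finite support and $M$ vanishing moments, so that non-stationary series are allowed. The share of their energy at negative frequencies is $O(m^{-j})$ for every $j$. They differ from dyadic wavelets in that each coefficient has its own frequency.

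\section{Gaussian approximation of the coefficients}
\label{sec:approx}

Let $V$ be the $p\times n$ matrix of normalized coefficients, $V_{\ell k}=\lambda_k^{d_\ell^0}W_k(\ell)$. When $p$ grows, an approximation of the covariance of each column is not sufficient, and the whole matrix has to be controlled. We write $\|\cdot\|$ for the operator norm.

\begin{definition}
A random complex $p\times n$ matrix is \emph{regular} if it is a centered Gaussian vector of $\R^{2pn}$ whose covariance has eigenvalues in $[1/C,C]$, with $C$ independent of $N$.
\end{definition}

\begin{proposition}\label{prop:approx}
Assume \ref{M1}--\ref{M3} and $p\leq n$, in either setting. On an extension of the probability space there are jointly Gaussian $p\times n$ matrices $Y$ and $Z$ such that:
\begin{enumerate}[label=(\alph*)]
\item $Y$ is regular and has the same covariance as $V$;
\item the columns of $Z$ are independent circular Gaussian vectors with covariance $\Theta$, and
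\[
\E\|Y-Z\|_F^2\leq C\,p\sum_{m_0<k\leq m}\bigl(k^{-1}+\lambda_k^{2\beta}\bigr);
\]
\item $\|V-Y\|=o_\P(\sqrt n)$, and $V=Y$ if $U$ is Gaussian.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:approx} contains the proof.

\section{Estimation}
\label{sec:est}

\subsection{Estimation procedure}

With $\Lambda_k(d)=\diag(\lambda_k^{-d_\ell})$, the local Whittle criterion is
\[
\frac1n\sum_k\Bigl[\log\det\bigl(\Lambda_k(d)G\Lambda_k(d)\bigr)+W_k^*\bigl(\Lambda_k(d)G\Lambda_k(d)\bigr)^{-1}W_k\Bigr].
\]
Since the phase is general, $G$ ranges over all positive definite Hermitian matrices. The infimum over $G$ equals $R(d)+p$, where
\begin{equation}\label{eq:R}
R(d)=\log\det\hat G(d)-\frac2n\sum_k\log\lambda_k\sum_\ell d_\ell,\qquad
\hat G(d)=\frac1n\sum_k\Lambda_k(d)^{-1}W_kW_k^*\Lambda_k(d)^{-1}.
\end{equation}
If $\hat G(d)$ is singular, then $R(d)=-\infty$ and the Whittle likelihood is unbounded. The estimator $\hat d$ is any minimizer of $R$ over $\mathcal K_A=[-A,A]^p$, with the convention $\mathcal K_\infty=\R^p$. In the Fourier setting with $\Delta=\infty$, \eqref{eq:R} is the classical criterion \citep[equation (1.5)]{BDP23}. We measure the error by
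\[
\err(d)=\frac1p\sum_{\ell=1}^p|d_\ell-d_\ell^0| .
\]

\subsection{Motivations}

The matrix $\hat G(d)$ is singular exactly when some $b\in\CC^p\setminus\{0\}$ satisfies
\begin{equation}\label{eq:system}
\sum_{\ell=1}^pb_\ell\,\lambda_k^{d_\ell}\,W_k(\ell)=0,\qquad m_0<k\leq m .
\end{equation}
These are $2n$ real equations. Each series brings three real unknowns, namely a magnitude, a phase and a memory parameter. This suggests a transition at $3p=2n$.

The count is only a heuristic. A real system with more unknowns than equations may have no solution, and in fact \eqref{eq:system} has none near $d^0$ for any $c<1$. Conversely, when there is no exact solution, approximate solutions could still make $R$ smaller than $R(d^0)$.

\subsection{Asymptotic convergence}

We say that an event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

\begin{theorem}\label{thm:main}
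Assume \ref{M1}--\ref{M3}, in either setting of Definition~\ref{def:settings}, and let $p/n\to c\in(0,1)$. Fix $A\in[\bar d,\infty)$. If $U$ is Gaussian, the value $A=\infty$ is also allowed.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $c<2/3$. Then w.h.p.\ $R$ is finite on $\mathcal K_A$ and attains its minimum there, and $\err(\hat d)\to0$ in probability for any choice of minimizer. If $U$ is Gaussian and $\Delta<\infty$,
\[
\err(\hat d)=O_\P\bigl(n^{-1/2}+(n/N)^\beta\bigr).
\]
\item Suppose that $c>2/3$. There are constants $A_0<\infty$ and $r>0$ such that, if $A\geq A_0$, then w.h.p.\ $R$ takes the value $-\infty$ on $\mathcal K_A$ and every minimizer satisfies $\err(\hat d)\geq r$. If $\Delta<\infty$, then $A_0$ depends only on $g$, $\bar d$ and $\Delta$.
\end{enumerate}
\end{theorem}
The proof occupies Appendices~\ref{app:rank} to~\ref{app:thm}.

For Gaussian series, the unconstrained estimator therefore has threshold exactly $2/3$, for every $\Delta$. When $\Delta<\infty$ the constant $A_0$ does not depend on $c$, so the threshold is also exactly $2/3$ on every fixed large box, for Gaussian and for linear series. With $n$ of order $N^{2\beta/(1+2\beta)}$, the rate in (i) is $N^{-\beta/(1+2\beta)}$. This is the minimax rate for a single series \citep{GRS97}, although $p^2$ other real parameters are estimated at the same time.

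Part (i) combines a lower bound on the smallest singular value, uniform in $d$, with a lower bound on the expected criterion. For part (ii), we choose the unknowns in \eqref{eq:system} so that each series acts on a narrow band of frequencies. A second moment computation then gives a non-degenerate approximate solution with polynomially small probability. Gaussian concentration raises this probability to one, and a fixed point argument makes the solution exact.

Above the threshold, the criterion is still usable if the search is restricted.

\begin{corollary}\label{cor:twostep}
Assume \ref{M1}--\ref{M3}, $\Delta<\infty$, $p/n\to c\in(0,1)$ and $\bar d\leq A<\infty$. There is $r>0$ with the following property. If $\err(\tilde d)\to0$ in probability, then the minimizers of $R$ over $\{d\in\mathcal K_A:\sum_\ell|d_\ell-\tilde d_\ell|\leq rp/2\}$ satisfy the error bounds of Theorem~\ref{thm:main}(i).
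\end{corollary}

\section{Conclusion}

Joint local Whittle estimation with a general phase requires three complex coefficients for every two series. With more coefficients than this, the global minimizer is consistent without any sparsity. With fewer, the likelihood becomes infinite at spurious values of the memory parameters, and the search has to be confined, for instance around a preliminary estimator.

Three cases are left open. The first is the critical ratio $c=2/3$. The second concerns narrow parameter sets: our constant $A_0$ is large, and for $A<A_0$ we prove consistency for $c<2/3$ but do not locate the breakdown. The third is that of dyadic common-factor wavelets, whose coefficients remain correlated in the limit and are not covered by Proposition~\ref{prop:approx}.

\appendix

\section{Proof of Proposition~\ref{prop:approx}}
\label{app:approx}

In all the appendices, $C$ and $\kappa$ denote large and small positive constants which may change from line to line. They do not depend on $N$. Unless stated otherwise, they may depend on $c$, $\Delta$, $h$ and the constants of the model; subscripts indicate further dependence. The letter $\kappa_0$ is reserved for absolute constants. Inequalities are meant for large $N$. The Euclidean norm is $|\cdot|$, and $\smin$ is the smallest singular value.

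\subsection{Properties of the filters}

For $m_0<|k|\leq m$, let $e_k(\lambda)=(2\pi T)^{-1/2}\sum_th(t/T)\rme^{\rmi t(\lambda-\lambda_k)}$. The condition on $h$ makes these functions orthonormal in $L^2(-\pi,\pi)$. Put
\[
\chi_\ell(\lambda)=|2\sin(\lambda/2)|^M|\lambda|^{-d^0_\ell},\qquad
\mathcal A_\ell y=\sum_{m_0<|k|\leq m}y_k\,\frac{\chi_\ell}{\chi_\ell(\lambda_k)}\,e_k .
\]
We claim that, uniformly in $\ell$ and $L\geq2$,
\begin{gather}
\int\Bigl|\frac{\chi_\ell}{\chi_\ell(\lambda_k)}-1\Bigr|^2|e_k|^2+\int_{|\lambda-\lambda_k|>|\lambda_k|/2}|e_k|^2\leq\frac C{|k|},\label{eq:A1}\\
\kappa|y|\leq\|\mathcal A_\ell y\|_{L^2}\leq C|y|,\qquad
\int_{|\lambda|>L\lambda_m}|\mathcal A_\ell y|^2\leq CL^{-\kappa}|y|^2.\label{eq:A2}
\end{gather}

\emph{Quasi-analytic setting.} Poisson summation gives $|e_k(\lambda)|\leq C_j\sqrt N(1+N|\lambda-\lambda_k|)^{-j}$ for every $j$. The ratio $\chi_\ell(\lambda)/\chi_\ell(\lambda_k)$ is $1+O(|\lambda/\lambda_k-1|)$ for $|\lambda-\lambda_k|\leq|\lambda_k|/2$. Elsewhere it is at most $C|\lambda/\lambda_k|^{M-d_\ell^0}$, with an exponent in a compact subset of $(-1/2,\infty)$. Hence the left-hand side of \eqref{eq:A1} is $O(k^{-2})$, and the tail bound in \eqref{eq:A2} follows by the Cauchy--Schwarz inequality. Since $|k|\geq\kappa m$, the operator $\mathcal A_\ell$ is within Hilbert--Schmidt distance $O(m^{-1/2})$ of an isometry. This gives the rest of \eqref{eq:A2}.

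\emph{Fourier setting.} Here $|e_k(\lambda)|\leq CN^{-1/2}/|\lambda-\lambda_k|$. Therefore
\[
\Bigl|\frac{\chi_\ell(\lambda)}{\chi_\ell(\lambda_k)}-1\Bigr|\,|e_k(\lambda)|\leq\frac C{\sqrt N}H(|\lambda_k|,|\lambda|),\qquad
H(x,x')=\frac{\max(x/x',x'/x)^{\bar d}}{\max(x,x')} .
\]
As $\bar d<1/2$, we have $\int_0^\infty H(x,x')^2\rmd x'\leq C/x$, which yields \eqref{eq:A1}. We also have
\[
\int_0^\infty H(x,x')x'^{-1/2}\rmd x'\leq Cx^{-1/2},\qquad
\sum_{k\geq1}H(\lambda_k,x')\lambda_k^{-1/2}\leq CNx'^{-1/2},
\]
where the sum is compared with an integral because its terms decrease. Schur's test gives $\|\mathcal A_\ell\|\leq C$. The operator $\mathcal A_\ell'$ built with $-d_\ell^0$ obeys the same bound, and $\langle\mathcal A_\ell y,\mathcal A'_\ell y\rangle=|y|^2$. This gives the lower bound. Finally, the tail integral is at most $C|y|^2N^{-1}\sum_{k\leq m}\int_{L\lambda_m}^\infty H(\lambda_k,x')^2\rmd x'\leq CL^{2\bar d-1}|y|^2$.

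\subsection{Gaussian processes}

Set $G(-\lambda)=\overline{G(\lambda)}$ and write $U(t)=\int\rme^{\rmi t\lambda}\diag(\chi_\ell)G^{1/2}\rmd\zeta$. Here $\zeta$ is the spectral measure of a real Gaussian white noise, with $\E\,\rmd\zeta\rmd\zeta^*=I\rmd\lambda$. Then
\[
Y_{\ell k}:=V_{\ell k}=\int\frac{\chi_\ell}{\chi_\ell(\lambda_k)}\,e_k\,(G^{1/2}\rmd\zeta)_\ell .
\]
Define the columns of $Z$ by $Z_k=\Theta^{1/2}\int e_k\rmd\zeta$. They are independent and circular because the $e_{\pm k}$ are orthonormal.

The variance of $2\re\sum_{\ell,k}y_{\ell k}Y_{\ell k}$ lies between $g$ and $1/g$ times $\sum_\ell\|\mathcal A_\ell y_\ell\|_{L^2}^2$, where $y_{\ell,-k}=\overline{y_{\ell k}}$. So $Y$ is regular by \eqref{eq:A2}. On matrices with eigenvalues at least $g$, the square root is Lipschitz for $\|\cdot\|_F$. Thus $\|G^{1/2}(\lambda)-\Theta^{1/2}\|_F^2$ is at most $Cp\lambda_k^{2\beta}$ for $|\lambda-\lambda_k|\leq\lambda_k/2$, and at most $Cp$ everywhere. With \eqref{eq:A1}, this proves (b).

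\subsection{Linear processes}

Cut $\Z$ into blocks of length $b=\lceil\log^3N\rceil$. By \citet{KMT76}, $b$ innovations can be coupled with $b$ independent standard Gaussian variables so that the two sums differ by more than $C\log b+x$ with probability at most $C\rme^{-\kappa x}$. Do this independently for each block and each component. Call $\epsilon'$ the resulting Gaussian noise, and build $Y$ and $Z$ from the process driven by $\epsilon'$.

For unit vectors $z$ and $y$, we have $z^T(V-Y)y=\sum_{j,t}\varphi_j(t)(\epsilon_j(t)-\epsilon_j'(t))$, with $\varphi$ bilinear in $(z,y)$. By \eqref{eq:A2}, $|\varphi|\leq C$, and the energy of $\varphi$ at frequencies above $L\lambda_m$ is at most $CL^{-\kappa}$. Let $\varphi^\circ$ be obtained by averaging $\varphi$ over each block. Treating low and high frequencies separately gives $|\varphi-\varphi^\circ|\leq CbL\lambda_m+CL^{-\kappa}$. This is $o(1)$, uniformly in $(z,y)$, if $L\to\infty$ slowly. The contribution of $\varphi-\varphi^\circ$ is therefore sub-Gaussian with constant $o(1)$.

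The contribution of $\varphi^\circ$ is a linear combination, with coefficients of Euclidean norm at most $C$, of the independent variables $b^{-1/2}\sum_{t\in\text{block}}(\epsilon_j(t)-\epsilon'_j(t))$. By truncation, each of them is the sum of a centered variable bounded by $C/\sqrt{\log N}$ and a centered variable of variance at most $N^{-4}$. The bounded parts again give a sub-Gaussian constant $o(1)$. The other parts give a matrix whose expected squared Frobenius norm is at most $CpnN^{-4}$. A union bound over $1/4$-nets of the two unit spheres proves (c). \qed

\section{Rank of the reweighted matrices}
\label{app:rank}

Put $\nu_k=\log k-n^{-1}\sum_{k'}\log k'$ and $\cN=\diag(\nu_k)$. For a $p\times n$ matrix $B$ and $\delta\in\R^p$, define
\[
B[\delta]=\bigl(\rme^{\delta_\ell\nu_k}B_{\ell k}\bigr)_{\ell,k},\qquad R_B(\delta)=\log\det\bigl(B[\delta]B[\delta]^*\bigr).
\]
Then $R(d^0+\delta)$ and $R_V(\delta)$ differ by a constant.

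In Appendices~\ref{app:rank} to~\ref{app:above} we assume $\Delta<\infty$. Thus $|\nu_k|\leq C$ and $\kappa/n\leq\nu_{k+1}-\nu_k\leq C/n$. The expansion $B[\delta]=\sum_j\diag(\delta)^jB\cN^j/j!$ gives, for $\delta,\delta'\in[-a,a]^p$,
\begin{equation}\label{eq:mult}
\begin{gathered}
\|B[\delta]\|\leq\rme^{Ca}\|B\|,\qquad\|B[\delta]-B[\delta']\|\leq C_a|\delta-\delta'|_\infty\|B\|,\\
\|B[\delta]-B[\delta']\|_F\leq C_a|\delta-\delta'|\,\|B\| .
\end{gathered}
\end{equation}
We use three standard facts \citep{BLM13}. An $L$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $x$ with probability at most $2\rme^{-x^2/(2L^2)}$. A smooth function $f$ of such a vector satisfies Poincar\'e's inequality $\var f\leq\E|\nabla f|^2$. A centered Gaussian $p\times n$ matrix with bounded covariance and $p\leq n$ has norm at most $C\sqrt n$ outside an event of probability $\rme^{-n}$.

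\begin{lemma}\label{lem:net}
Let $Y$ be regular, $p\leq n$ and $\eta>0$. With probability at least $1-\rme^{-\kappa n}$, the following holds for all $b\in\CC^p\setminus\{0\}$, all $\delta\in\R^p$ and all intervals $I$ of column indices. Let $j=\#\{\ell:b_\ell\neq0\}$, $s=\#\{\ell:b_\ell\delta_\ell\neq0\}$ and $\sigma_k^2=\sum_\ell|b_\ell|^2\rme^{2\delta_\ell\nu_k}$. If $2|I|\geq2j+s+\eta n$, then
\[
\sum_{k\in I}\frac{|(b^TY[\delta])_k|^2}{\sigma_k^2}\geq n\,\bigl(2+|\delta|_1/p\bigr)^{-C_\eta}.
\]
\end{lemma}

\begin{proof}
Fix a power of two $L\geq2$ and consider the pairs $(b,\delta)$ with $2+|\delta|_1/p\leq L$. Let $\hat\sigma_k$ be the power of two with $\hat\sigma_k\leq\sigma_k<2\hat\sigma_k$. Rescale $b$ so that the first $\hat\sigma_k$ equals $1$. We sort the pairs into classes by fixing $I$, the supports of $b$ and $\delta$, the integers $z_\ell=\lfloor\delta_\ell\rfloor$ and the sequence $(\hat\sigma_k)$. We have $\sum_\ell|z_\ell|\leq Lp$ and $|\log(\sigma_{k+1}/\sigma_k)|\leq C|\delta|_\infty/n\leq CL$. So there are at most $(CL)^{2n}$ classes.

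Fix a class. For $z\in\Z$, put $\mu_z=\max_{k\in I}\rme^{z\nu_k}/\hat\sigma_k$. Let $\alpha^{(z)}$ and $\delta^{(z)}$ be the restrictions of $\mu_zb$ and of $\delta-z$ to the rows where $z_\ell=z$ and $b_\ell\neq0$, extended by zero. Evaluating $\sigma_k$ at an index where $\mu_z$ is attained shows that $|\alpha^{(z)}|\leq C$. Moreover, on the columns in $I$,
\[
f:=\bigl((b^TY[\delta])_k/\hat\sigma_k\bigr)_{k\in I}=\sum_z\alpha^{(z)T}\,Y[\delta^{(z)}]\,D_z,\qquad D_z=\diag\Bigl(\frac{\rme^{z\nu_k}}{\hat\sigma_k\mu_z}\Bigr),\quad\|D_z\|\leq1 .
\]
Let $0<w<1$. Take a $w$-net inside the class for the pseudo-distance
\[
\max_z\,(1+z^2)\bigl(|\alpha^{(z)}-\alpha'^{(z)}|+|\delta^{(z)}-\delta'^{(z)}|_\infty\bigr).
\]
It can be chosen with at most $w^{-2j-s}\prod_\ell(C(1+z_\ell^2))^3\leq(CL)^{6n}w^{-2j-s}$ points. If $\|Y\|\leq C\sqrt n$, moving to the nearest point of the net changes $f$ by at most $C_1w\sqrt n$, by \eqref{eq:mult}.

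At a fixed point of the net, $f$ is Gaussian in $\R^{2|I|}$ with covariance at least $\kappa$ times the identity, since $\sigma_k\geq\hat\sigma_k$. Hence $\P(|f|\leq(C_1+1)w\sqrt n)\leq(C_\eta w)^{2|I|}$. The sum of these probabilities over classes and net points is at most $(C_\eta L)^{8n}w^{\eta n}$. This is at most $L^{-n}$ if $w$ is a sufficiently large negative power of $L$. It remains to sum over $L$.
\end{proof}

For $\delta=0$ the $\nu_k$ play no role. The lemma then shows that any regular matrix with $\limsup p/n<1$ satisfies $\smin(Y)\geq\kappa\sqrt n$, outside an event of probability $\rme^{-\kappa n}$.

\begin{corollary}\label{cor:rank}
Let $Y$ be regular and $p/n\to c<1$. Set $\cD=\R^p$ if $c<2/3$. Otherwise set $\cD=\{|\delta|_1\leq rp\}$, with $r>0$ small enough. With probability at least $1-\rme^{-\kappa n}$,
\[
\smin(Y[\delta])\geq\kappa_a\sqrt n\qquad\text{for all }a>0\text{ and all }\delta\in\cD\cap[-a,a]^p .
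\]
\end{corollary}

\begin{proof}
Take for $I$ the set of all columns, and note that $\sigma_k\geq\rme^{-Ca}|b|$. If $c<2/3$, Lemma~\ref{lem:net} applies directly, since $2j+s\leq3p$.

Otherwise, let $\delta'$ keep only the entries of $\delta$ of modulus larger than $\sqrt r$. There are at most $\sqrt r\,p\leq(1-c)n$ of them. Let $D=\diag(1/\sigma_k)$, computed from $(b,\delta')$. The lemma with $\eta=(1-c)/2$ gives $|b^TY[\delta']D|\geq\kappa\sqrt n$, where $\kappa$ does not depend on $r$. Let $b'$ be the restriction of $b$ to the rows where $\delta'_\ell=0$. Then $|b^T(Y[\delta]-Y[\delta'])|\leq C\sqrt{rn}\,|b'|$ by \eqref{eq:mult}, and $\sigma_k\geq|b'|$. So $|b^TY[\delta]D|\geq\kappa\sqrt n/2$ for small $r$.
\end{proof}

By \eqref{eq:mult} and Proposition~\ref{prop:approx}(c), the same bound holds w.h.p.\ for $V$, for each fixed $a$.

\section{Lower bounds on the criterion}
\label{app:below}

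Let $\Psi(\delta)=\sum_\ell\log\cosh\delta_\ell$. This function is convex, and $\log\cosh x$ is comparable to $\min(x^2,|x|)$. We also use the regularized criterion $R^1_B(\delta)=\log\det(I+B[\delta]B[\delta]^*)$.

\subsection{Expectation of the criterion}

\begin{lemma}\label{lem:mean}
Let $c<1$. For $\delta\in[-a,a]^p$, we have $\E R^1_Z(\delta)-\E R^1_Z(0)\geq\kappa_0(1-c)\Psi(\delta)-C_a$.
\end{lemma}

The right-hand side of \eqref{eq:cavity} below is a deterministic equivalent of the kind studied by \citet{HLN07}. Only a lower bound is needed here, and it has a direct proof.

\begin{proof}
The columns $y_1,\dots,y_n$ of $Z[\delta]$ are independent, with covariances $G_k=\rme^{\nu_k\diag(\delta)}\Theta\rme^{\nu_k\diag(\delta)}$.

\emph{Step 1: replacing the columns one at a time.} For $k=n,n-1,\dots,1$, define successively
\[
\Sigma_k=I+\sum_{i<k}y_iy_i^*+\sum_{i>k}t_iG_i,\qquad x_k=\E\tr(G_k\Sigma_k^{-1}),\qquad t_k=\frac1{1+x_k}.
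\]
We always have $\|\Sigma_k^{-1}\|\leq1$. Let $n'=\lfloor(n+p)/2\rfloor$. For $k>n'$, Lemma~\ref{lem:net} applied to $(y_1,\dots,y_{n'})$ gives $\|\Sigma_k^{-1}\|\leq C_a/n$ outside an event of exponentially small probability. Hence $t_k\geq\kappa_a$ for $k>n'$. For $k\leq n'$, the bound $\|\Sigma_k^{-1}\|\leq C_a/n$ then follows from the terms $t_iG_i$ with $i>n'$. Therefore $\E\|\Sigma_k^{-1}\|^8\leq C_an^{-8}$ for all $k$. Conditioning on $\Sigma_k$ and using Poincar\'e's inequality,
\[
\var(y_k^*\Sigma_k^{-1}y_k)\leq\E\tr\bigl((G_k\Sigma_k^{-1})^2\bigr)+C_a\,\E\Bigl[\|\Sigma_k^{-1}\|^4\sum_i|y_i|^2\Bigr]\leq\frac{C_a}n .
\]
The second derivative of $\log(1+x)$ is at least $-1$ for $x\geq0$. Thus
\begin{align*}
\E\log\det(\Sigma_k+y_ky_k^*)-\E\log\det(\Sigma_k+t_kG_k)
&\geq\log(1+x_k)-C_a/n-t_kx_k\\
&=t_k-1-\log t_k-C_a/n .
\end{align*}
These differences telescope, and we obtain
\begin{equation}\label{eq:cavity}
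\E R_Z^1(\delta)\geq\log\det\sum_kt_kG_k+\sum_k(t_k-1-\log t_k)-C_a .
\end{equation}

\emph{Step 2: a deterministic inequality.} In the original numbering, pair each of the first $\lfloor m/4\rfloor$ indices $k>m/2$ with $k'=k+\lfloor m/4\rfloor$. This gives at least $n/5$ disjoint pairs with $x:=\nu_{k'}-\nu_k\geq1/4$. Put $t_*=1-p/n$ and $\tau_k=\log(t_k/t_*)$. For a pair, set $\tau=(\tau_{k'}-\tau_k)/2$ and
\[
\Gamma_{kk'}=\log\det\frac{t_kG_k+t_{k'}G_{k'}}2-\frac{\log\det(t_kG_k)+\log\det(t_{k'}G_{k'})}2 .
\]
Then $\Gamma_{kk'}=\sum_i\log\cosh(\log s_i)$, where the $s_i$ are the singular values of $\rme^\tau\Theta^{-1/2}\rme^{x\diag(\delta)}\Theta^{1/2}$. The eigenvalues of this matrix are the $\rme^{\tau+x\delta_\ell}$. By Weyl's theorem \citep[Theorem II.3.6]{Bhatia97}, the logarithms of the singular values majorize the logarithms of the moduli of the eigenvalues. Hence $\Gamma_{kk'}\geq\sum_\ell\log\cosh(\tau+x\delta_\ell)$.

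Since $\sum_k\nu_k=0$, we have $\sum_k\log\det G_k=n\log\det\Theta$. Concavity of $\log\det$ now turns \eqref{eq:cavity} into
\[
\E R_Z^1(\delta)\geq\Phi_0+t_*\sum_k(\rme^{\tau_k}-1-\tau_k)+\frac2n\sum_{\text{pairs}}\Gamma_{kk'}-C_a,
\]
where $\Phi_0=\log\det\Theta+p\log n-p-(n-p)\log t_*$. For each pair, the comparison of $\log\cosh$ with $\min(x^2,|x|)$ gives
\[
\kappa_0\Psi(\delta)\leq\Gamma_{kk'}+p(\rme^{\tau_k}-1-\tau_k)+p(\rme^{\tau_{k'}}-1-\tau_{k'}).
\]
It follows that $\E R^1_Z(\delta)\geq\Phi_0+\kappa_0(1-c)\Psi(\delta)-C_a$.

\emph{Step 3: the value at zero.} For the complex Wishart matrix $ZZ^*$, we have $\E\det(ZZ^*)=\det\Theta\cdot n!/(n-p)!$ and $\E\tr(ZZ^*)^{-1}=\tr\Theta^{-1}/(n-p)\leq C$. Jensen's inequality and Stirling's formula give $\E R^1_Z(0)\leq\Phi_0+C$.
\end{proof}

\subsection{Uniform bound on compact sets}

\begin{proposition}\label{prop:box}
Let $0<c<1$ and $a>0$. W.h.p., for all $\delta\in\cD\cap[-a,a]^p$,
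\[
R_V(\delta)-R_V(0)\geq\kappa_0(1-c)\Psi(\delta)-C_a\bigl(1+\|V-Z\|_F^2/n\bigr).
\]
\end{proposition}

\begin{proof}
Let $\cD^+=(\cD\cap[-a,a]^p)+[-p^{-1/2},p^{-1/2}]^p$, a convex set containing $0$. Let $\mathcal M$ be the set of matrices $B$ such that the singular values of $B[\delta]$ lie in $[\kappa_a\sqrt n,C_a\sqrt n]$ for all $\delta\in\cD^+$. By Corollary~\ref{cor:rank} and \eqref{eq:mult}, $V\in\mathcal M$ w.h.p., and $\P(Z\notin\mathcal M)$ is exponentially small. On $\mathcal M$ we have $0\leq R^1_B-R_B\leq C_a$, so it suffices to treat $R^1$.

With $S=B[\delta]$, the gradient $\nabla R^1_B(\delta)$ is twice the real part of the diagonal of $S\cN S^*(I+SS^*)^{-1}$. The resolvent identity and \eqref{eq:mult} give, for $B,B'\in\mathcal M$ and $\delta,\delta'\in\cD^+$,
\begin{equation}\label{eq:lip}
|\nabla R_B^1(\delta)-\nabla R^1_{B'}(\delta')|\leq C_a\bigl(|\delta-\delta'|+\|B-B'\|_F/\sqrt n\bigr).
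\end{equation}
In particular $B\mapsto R_B^1(\delta)-R_B^1(0)$ is Lipschitz on $\mathcal M$, with constant $C_a|\delta|/\sqrt n$. Extend it to all matrices with the same constant, keeping it bounded by $C_an$. This changes its expectation at $Z$ by $o(1)$, because $0\leq R_Z^1(\delta)\leq C_a\|Z\|_F^2$.

Fix $\epsilon>0$. The extension falls more than $\epsilon|\delta|^2+C_1$ below its mean with probability at most $2\exp(-\kappa_an(\epsilon^2|\delta|^2+\epsilon C_1))$. The sum of these bounds over $\delta\in p^{-1/2}\Z^p$ is at most $C_{a,\epsilon}^p\rme^{-\kappa_a\epsilon C_1n}$, which tends to $0$ for large $C_1$. By Lemma~\ref{lem:mean}, w.h.p.
\begin{equation}\label{eq:lattice}
R_Z^1(\delta)-R^1_Z(0)\geq\kappa_0(1-c)\Psi(\delta)-\epsilon|\delta|^2-C_{a,\epsilon}
\end{equation}
at all points of this lattice in $\cD^+$.

Now take any $\delta\in\cD\cap[-a,a]^p$. Round its coordinates at random to get a neighboring lattice point $\delta'$ with mean $\delta$. Then $|\delta'-\delta|\leq1$, and \eqref{eq:lip} shows that the mean of $R^1_Z(\delta')$ is at most $R^1_Z(\delta)+C_a$. Since $\Psi$ is convex, \eqref{eq:lattice} extends to $\delta$ with a larger constant.

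Replacing $Z$ by $V$ costs at most $C_a|\delta|\,\|V-Z\|_F/\sqrt n\leq\epsilon|\delta|^2+C_{a,\epsilon}\|V-Z\|_F^2/n$. As $|\delta|^2\leq C_a\Psi(\delta)$, a small $\epsilon$ gives the result.
\end{proof}

\subsection{Uniform bound on the whole space}

\begin{proposition}\label{prop:global}
Let $U$ be Gaussian and $0<c<2/3$. W.h.p., for all $\delta\in\R^p$,
\[
R_V(\delta)-R_V(0)\geq\kappa_0(2-3c)\Psi(\delta)-C\bigl(1+\|V-Z\|_F^2/n\bigr).
\]
\end{proposition}

\begin{proof}
Let $\omega_i^\pm$ be the $i$-th largest of the numbers $\pm\nu_k$. The empirical law of the $\nu_k$ converges to a centered law with density at most $2$. Hence $n^{-1}\sum_{i\leq xn}\omega^\pm_i$ converges to a concave function of $x$ which vanishes at $0$ and $1$, and whose maximum exceeds an absolute constant. This function is therefore at least $\kappa_0x(1-x)$. Put $i_j=\lceil(3j+\eta n)/2\rceil$. For $\eta$ small enough, we have $i_p\leq n$ and, with $\gamma=\kappa_0(2-3c)$,
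\begin{equation}\label{eq:omega}
\frac1p\sum_{j=1}^p\omega^\pm_{i_j}\geq\gamma,\qquad\omega_i^\pm\geq\gamma\quad\text{for }i\leq\eta n .
\end{equation}
We work on the event where $\|V\|\leq C\sqrt n$ and Lemma~\ref{lem:net} holds for $V=Y$. Put $L=2+|\delta|_1/p$.

\emph{Large $|\delta|_1$.} Order the rows of $V[\delta]$ in any way. Then $R_V(\delta)=\sum_j\log D_j^2$, where $D_j$ is the distance from the $j$-th row to the span of the previous ones. Suppose that row $\ell$ comes in position $j$. Apply Lemma~\ref{lem:net} to the vectors $b$ carried by the first $j$ rows with $b_\ell=1$, so that $\sigma_k\geq\rme^{\delta_\ell\nu_k}$. Take for $I$ the $i_j$ highest frequencies if $\delta_\ell\geq0$, and the $i_j$ lowest otherwise. We obtain
\begin{equation}\label{eq:dist}
\log D_j^2\geq\log n-C\log L+2|\delta_\ell|\,\omega_{i_j}^\pm,
\end{equation}
where $\pm$ is the sign of $\delta_\ell$. Sum over $j$ and average over all orders of the rows. Since $R_V(0)\leq p\log n+Cp$, \eqref{eq:omega} gives
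\[
R_V(\delta)-R_V(0)\geq2\gamma|\delta|_1-Cp\log L .
\]
This exceeds $\gamma\Psi(\delta)$ when $|\delta|_1>C_2p$, for a suitable constant $C_2$.

\emph{The case $|\delta|_1\leq C_2p$.} Let $a\geq a_1=\max(1,4C_2/\eta,2C_2)$. Let $S_a=\{\ell:|\delta_\ell|>a\}$ and $s=|S_a|$, so that $s\leq\min(\eta n/4,p/2)$. Let $\delta^a$ be $\delta$ with the entries in $S_a$ set to zero. Write $B$ for the rows of $V[\delta]$ outside $S_a$, and $\Pi$ for the orthogonal projection on the span of the rows in $S_a$. Placing the latter first, \eqref{eq:dist} and \eqref{eq:omega} give
\[
R_V(\delta)\geq s(\log n-C)+2\gamma\sum_{\ell\in S_a}|\delta_\ell|+\log\det\bigl(B(I-\Pi)B^*\bigr).
\]
Apply Lemma~\ref{lem:net} with all the columns, to vectors $b$ whose restriction outside $S_a$ has norm one. It shows that the eigenvalues of $B(I-\Pi)B^*$ are at least $n\rme^{-Ca}$. Those of $BB^*$ are at most $n\rme^{Ca}$. The two matrices differ by a matrix of rank at most $s$. By interlacing, their log-determinants differ by at most $Cas$. Also $R_V(\delta^a)\leq\log\det(BB^*)+s(\log n+C)$. Hence
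\[
R_V(\delta)\geq R_V(\delta^a)+2\gamma\sum_{\ell\in S_a}|\delta_\ell|-Ca|S_a|,
\]
where $C$ does not depend on $a$. Proposition~\ref{prop:box}, applied to $\delta^a$, yields
\[
R_V(\delta)-R_V(0)\geq\kappa_0(2-3c)\Psi(\delta)-Ca|S_a|-C_a\bigl(1+\|V-Z\|_F^2/n\bigr).
\]
Average this over $a=a_1,2a_1,\dots,2^{J-1}a_1$. We have $\sum_aa|S_a|\leq2\sum_{|\delta_\ell|>1}|\delta_\ell|\leq C\Psi(\delta)$. So the middle term becomes at most $C\Psi(\delta)/J$ in size, and a large fixed $J$ completes the proof.
\end{proof}

\section{Singular points above the threshold}
\label{app:above}

\begin{proposition}\label{prop:singular}
There is $a_0$, depending only on $g$ and $\Delta$, with the following property. Let $2/3<c<1$. There is $\vartheta>0$ such that, w.h.p., for every continuous map $E$ from $[-a_0,a_0]^p$ to the $p\times n$ matrices of norm at most $\vartheta\sqrt n$, the matrix $V[\delta]+E(\delta)$ has rank less than $p$ for some $\delta\in[-a_0,a_0]^p$.
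\end{proposition}

The perturbation $E$ is needed only for $\Delta=\infty$. The use of concentration to complete a second moment bound is due to \citet{Frieze90}. \citet{Subag23} used second moments for the real zeros of rotation-invariant polynomial systems. The system \eqref{eq:system} has no such invariance, and the main point is the choice of a measure on the unknowns.

\subsection{A random choice of the unknowns}

Let $K$ be a large even integer, $q=p/K$ and $\psi(x)=\rme^{-K^2x^2}$. Extend $k\mapsto\nu_k$ to real $k$. Cut $(m_0,m]$ into $K$ equal intervals, and let $J_1,\dots,J_K$ be their images under $\nu$. Let $\mu$ be the law of $\theta=(\alpha_\ell,t_\ell)_{\ell\leq p}$, where all variables are independent, $\alpha_\ell$ is uniform on the annulus $\{1\leq|\alpha|\leq2\}$, and $t_\ell$ is the image under $\nu$ of a uniform point of $(m_0,m]$. Define
\[
v_k(\theta)=\bigl(\alpha_\ell\,\psi(\nu_k-t_\ell)\bigr)_{\ell\leq p},\qquad b_\ell=\alpha_\ell\rme^{-K^2t_\ell^2},\qquad\delta_\ell=2K^2t_\ell .
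\]
For a matrix $B$ with columns $B_k$, the $k$-th entry of $F_B(b,\delta):=b^TB[\delta]$ equals $\rme^{K^2\nu_k^2}\,v_k(\theta)^TB_k$. We will take $a_0=2K^2\Delta+1$, which is at least $|\delta|_\infty+1$.

\emph{Until the end of Section~\ref{sec:second}, the constants $C$ and $\kappa$ depend only on $g$ and $\Delta$.} The intervals $J_i$ have lengths in $[\kappa/K,C/K]$, and the density of $t_\ell$ is at most $C$.

Fix $\eta\in(0,1/2)$ with $3(1-\eta)c>2$. Let $\cT$ be the set of $\theta$ such that each $J_i$ contains between $(1-\eta)q$ and $(1+\eta)q$ of the $t_\ell$. Then $\mu(\cT)\to1$, and
\begin{equation}\label{eq:vnorm}
\kappa q\leq|v_k(\theta)|^2\leq Cq\qquad\text{for all }k\text{ and all }\theta\in\cT .
\end{equation}
Let $f_k(\theta)$ be $v_k(\theta)^TZ_k$ divided by its standard deviation. Let $\rho_k=\E f_k(\theta')\overline{f_k(\theta)}$ and $u_k=(1-|\rho_k|^2)^{1/2}$.

\subsection{The second moment}
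\label{sec:second}

\begin{lemma}\label{lem:second}
There is $K$, depending only on $g$ and $\Delta$, such that for all $\theta\in\cT$,
\[
\int_\cT\prod_ku_k^{-2}\,\rmd\mu(\theta')\leq C_K\,n^{2K}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to $K$ frequencies.} Let $n_0=\lceil n/K\rceil\leq2q$. The indices $k(i,j)=m_0+\lfloor(i-1)n/K\rfloor+j$, with $1\leq i\leq K$ and $1\leq j\leq n_0$, cover all the columns. Since $u_k\leq1$, H\"older's inequality reduces the problem to bounding, for each $j$,
\begin{equation}\label{eq:target}
\int_\cT\prod_{i=1}^Ku_{k(i,j)}^{-2n_0}\,\rmd\mu(\theta').
\end{equation}
Fix $j$. Write $s_i,u_i,\rho_i,v_i,v_i'$ for $\nu_k,u_k,\rho_k,v_k(\theta),v_k(\theta')$ at $k=k(i,j)$. The point $s_i$ is within $C/n$ of $J_i$, and $\kappa/K\leq s_{i+1}-s_i\leq C/K$.

\emph{Step 2: profiles.} Let $\theta'\in\cT$. Put $Q_i=v_i'^T\Theta\overline{v_i}/q$. By \eqref{eq:vnorm}, $|Q_i|\leq C$ and $|\rho_i|\leq C|Q_i|$. Let $\cI=\{i:u_i\leq1/\log K\}$. For $i\notin\cI$, convexity gives $-\log(1-|\rho_i|^2)\leq C|\rho_i|^2\log\log K$. So, with $\Lambda=C\log\log K$,
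\[
\prod_{i\notin\cI}u_i^{-2n_0}\leq\exp\bigl(\Lambda q|Q|^2/2\bigr).
\]
Let $\varrho\in\CC^K$ be $Q$ rounded to the grid $n^{-1}(\Z+\rmi\Z)^K$.

For $i\in\cI$, let $w_i$ be the number of the form $2^{-l}/\log K$, $l\geq0$, with $w_i/2<u_i\leq w_i$; it exists almost surely. Project $v_i'$ on $\CC v_i$ for the inner product defined by $\Theta$, and round the coefficient to the grid $w_i(\Z+\rmi\Z)$. For large $K$, this gives $z_i$ with
\[
\kappa\leq|z_i|\leq C,\qquad|v_i'-z_iv_i|^2\leq Cw_i^2q .
\]
Set $w_i=1$ for $i\notin\cI$. We call $(\varrho,\cI,(w_i,z_i)_{i\in\cI})$ the profile of $\theta'$.

Fix a profile and define
\[
H_\ell(t)=\sum_i\overline{\varrho_i}\,(\Theta\overline{v_i})_\ell\,\psi(s_i-t),\qquad h_\ell^2=\sum_i|\varrho_i|^2\,|(\Theta\overline{v_i})_\ell|^2 .
\]
Since $\sum_i\psi(s_i-t)\leq C$ and $\E\psi(s_i-t'_\ell)\leq C/K$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H}
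\sup_t|H_\ell(t)|\leq Ch_\ell,\qquad\E|H_\ell(t'_\ell)|^2\leq Ch_\ell^2/K,\qquad\sum_\ell h_\ell^2\leq Cq|\varrho|^2 .
\end{equation}
If $\theta'$ has this profile, then
\[
\sum_\ell\re(\alpha'_\ell H_\ell(t_\ell'))=q\re\sum_i\overline{\varrho_i}Q_i\geq q|\varrho|^2-C_K,\qquad
\sum_{i\in\cI}\frac{|v_i'-z_iv_i|^2}{w_i^2}\leq Cq|\cI| .
\]
By Markov's inequality and the independence of the rows, the contribution of the profile to \eqref{eq:target} is at most
\begin{equation}\label{eq:profile}
C_K\,\rme^{-\Lambda q|\varrho|^2/2+Cq|\cI|}\prod_{i\in\cI}w_i^{-2n_0}\prod_{\ell=1}^pE_\ell,
\end{equation}
where, with $y_{i\ell}=z_i(v_i)_\ell$ and $(\alpha,t)$ distributed as $(\alpha_\ell',t_\ell')$,
\[
E_\ell=\E\exp\Bigl(\Lambda\re(\alpha H_\ell(t))-\sum_{i\in\cI}\frac{|\alpha\psi(s_i-t)-y_{i\ell}|^2}{w_i^2}\Bigr).
\]
Group the indices into the pairs $\{1,2\},\{3,4\},\dots$, and let $P$ be the number of pairs which meet $\cI$. Call row $\ell$ \emph{pinned} if $t_\ell\in J_i\cup J_{i'}$ for such a pair $\{i,i'\}$, and \emph{free} otherwise. This depends only on $\theta$ and on the profile.

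\emph{Step 3: free rows.} We drop the negative terms in $E_\ell$. By \eqref{eq:H}, the variable $x=\Lambda\re(\alpha H_\ell(t))$ is symmetric, with $|x|\leq x_0=C\Lambda h_\ell$ and $\E x^2\leq x_0^2/K$. Hence
\[
E_\ell\leq\E\cosh x\leq1+\frac{\cosh x_0-1}K\leq\exp\Bigl(\frac{2x_0^2}{\log K}\Bigr).
\]
The last inequality is of the type of \citet{KS98}. To check it, bound the middle term by $\rme^{x_0}$ if $x_0\geq\frac12\log K$, and by $1+x_0^2/\sqrt K$ otherwise. Since $\Lambda/\log K\to0$ as $K\to\infty$, the free rows together contribute at most $\rme^{\Lambda q|\varrho|^2/4}$ for large $K$.

\emph{Step 4: pinned rows.} Let $\{i,i'\}$ be the pair of row $\ell$, with $w_i\leq w_{i'}$. Then $i\in\cI$ and $|y_{i\ell}|\geq\kappa$. We claim that
\begin{equation}\label{eq:pinned}
E_\ell\leq\rme^{C\Lambda h_\ell}\,\frac CK\,w_i^2w_{i'}\leq\rme^{C\Lambda h_\ell}\,\frac CK\,(w_iw_{i'})^{3/2}.
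\end{equation}
Bound the first term in the exponent by $C\Lambda h_\ell$, keep only the terms of the sum belonging to the pair, and put $\zeta=\alpha\psi(s_i-t)$. The event $|\zeta-y_{i\ell}|\geq|y_{i\ell}|/2$ contributes at most $\rme^{-\kappa/w_i^2}$. This is at most $w_i^3/K$ for large $K$, because $w_i\leq1/\log K$.

On the complementary event, $|\zeta|\geq\kappa$. Thus $|t-s_i|\leq C/K$, and on this interval $(\zeta,t)$ has density at most $C$. If $i'\notin\cI$, the integral in $t$ is at most $C/K$. If $i'\in\cI$, write $\alpha\psi(s_{i'}-t)=\zeta\varphi(t)$ with $\varphi(t)=\psi(s_{i'}-t)/\psi(s_i-t)$. This function is monotone, and $|\varphi'|=2K^2|s_{i'}-s_i|\varphi\geq\kappa K$ on the interval. Therefore
\[
\int_{|t-s_i|\leq C/K}\exp\bigl(-|\zeta\varphi(t)-y_{i'\ell}|^2/w_{i'}^2\bigr)\,\rmd t\leq Cw_{i'}/K .
\]
In both cases the remaining integral in $\zeta$ is at most $\pi w_i^2$. This proves \eqref{eq:pinned}.

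\emph{Step 5: conclusion.} Each of the $P$ pairs has between $2(1-\eta)q\geq q$ and $3q$ pinned rows. By \eqref{eq:H},
\[
\sum_{\ell\text{ pinned}}C\Lambda h_\ell\leq C\Lambda q\sqrt P\,|\varrho|\leq\Lambda q|\varrho|^2/4+C\Lambda qP .
\]
The terms in $|\varrho|^2$ cancel. Since $|\cI|\leq2P$, the bound \eqref{eq:profile} is at most
\[
C_K\Bigl(\frac{C\rme^{C\Lambda}}K\Bigr)^{qP}\prod_{i\in\cI}w_i^{3(1-\eta)q-2n_0}.
\]
Now fix $K$ so large that $C\rme^{C\Lambda}\leq K$ also holds. None of the requirements on $K$ involves $c$. By the choice of $\eta$, the exponent $3(1-\eta)q-2n_0$ exceeds $3$ for large $n$. There are at most $(Cn)^{2K}$ values of $\varrho$, $2^K$ sets $\cI$, and $Cw_i^{-2}$ values of each $z_i$. The sums over the dyadic values of the $w_i$ converge, and the lemma follows.
\end{proof}

\subsection{Non-degeneracy of the solutions}

From now on $K$ is fixed, and constants may again depend on all the fixed parameters. We identify $\CC^p\times\R^p$ with $\R^{3p}$. Given $\theta$, and hence $(b,\delta)$, define for $y\in\CC^n$
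\[
\mathcal J_By=\bigl(B[\delta]y,\ \re(\diag(b)B[\delta]\cN y)\bigr)\in\R^{3p}.
\]
The maximum of $\re\sum_ky_k(DF_B(b,\delta)x)_k$ over $|x|_\infty\leq1$ equals $|\mathcal J_By|_1$. We say that $\theta$ is \emph{good for $B$} if
\[
\|B\|\leq C\sqrt n,\qquad|F_B(b,\delta)|\leq\epsilon_nn,\qquad|\mathcal J_By|_1\geq\kappa n|y|\quad\text{for all }y .
\]

Write $Y=\mathcal Y\xi$ and $Z=\mathcal Z\xi$, where $\xi$ is a standard real Gaussian vector and $\mathcal Y,\mathcal Z$ are linear maps. Their norms are bounded when matrices carry the Frobenius norm. The real and imaginary parts of the $\sqrt2f_k(\theta)$ are $2n$ orthonormal linear forms in $\xi$. Let $P_\theta$ be the orthogonal projection on their span. Put $Y^\parallel=\mathcal YP_\theta\xi$ and $Y^\perp=Y-Y^\parallel$, and define $Z^\parallel,Z^\perp$ in the same way.

\begin{lemma}\label{lem:good}
For suitable $C$, $\kappa$ and $\epsilon_n\to0$, there is $\cT'\subset\cT$ with $\mu(\cT')\to1$ such that each $\theta\in\cT'$ is good for $Y^\perp$ with probability at least $1/2$.
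\end{lemma}

\begin{proof}
The norm bound holds w.h.p.\ because $Y^\perp$ has bounded covariance.

\emph{The residual.} The $\alpha_\ell$ are centered and independent, so that
\begin{equation}\label{eq:avg}
\int\sum_k|v_k(\theta)^TB_k|^2\,\rmd\mu(\theta)\leq4\|B\|_F^2\qquad\text{for every matrix }B .
\end{equation}
Recall that $\E\|Y-Z\|_F^2=o(n^2)$. Since $F_{Z^\perp}(b,\delta)=0$, we have $\E|F_{Y^\perp}|^2=\E|F_{Y^\perp-Z^\perp}|^2\leq\E|F_{Y-Z}|^2$. By \eqref{eq:avg}, the $\mu$-average of this quantity is $o(n^2)$. From \eqref{eq:avg} and \eqref{eq:vnorm} we also get $\|\int_\cT P_\theta\,\rmd\mu\|\leq C/p$, hence $\int_\cT\E\|Y^\parallel-Z^\parallel\|_F^2\,\rmd\mu=o(n)$. Markov's inequality provides $\cT'$ on which, uniformly,
\[
\E|F_{Y^\perp}|^2=o(n^2),\qquad\E\|Y^\parallel-Z^\parallel\|_F^2=o(n).
\]
The second condition for being good thus holds w.h.p.\ if $\epsilon_n\to0$ slowly.

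\emph{Small ball estimates.} Fix $\theta\in\cT'$ and a unit vector $y$. The columns of $Z^\parallel$ are $f_k(\theta)\Theta\overline{v_k}/(v_k^T\Theta\overline{v_k})^{1/2}$. They are independent and centered, with bounded expected squared norms. Hence $\E|\mathcal J_{Z^\parallel}y|^2\leq C$, and $\E|\mathcal J_{Y^\parallel}y|^2=o(n)$ uniformly in $y$. For fixed $u>0$, it follows that $|\mathcal J_{Y^\parallel}y|_1\leq un$ with probability at least $1/2$. By independence,
\[
\P(|\mathcal J_{Y^\perp}y|_1\leq un)\leq2\,\P(|\mathcal J_Yy|_1\leq2un).
\]
Let $\bar\nu=\sum_k|y_k|^2\nu_k$ and $w(y)^2=\sum_k|y_k|^2(\nu_k-\bar\nu)^2$. As $Y$ is regular, the linear form of $\mathcal J_Yy$ with coefficients $(x,x')\in\CC^p\times\R^p$ has variance at least
\[
\kappa\sum_{\ell,k}|y_k|^2|x_\ell+x'_\ell b_\ell\nu_k|^2=\kappa\sum_\ell\bigl(|x_\ell+x'_\ell b_\ell\bar\nu|^2+|x'_\ell b_\ell|^2w(y)^2\bigr).
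\]
So the covariance of $\mathcal J_Yy$ is at least $\kappa w(y)^2$ times the identity, and that of its first $2p$ coordinates is at least $\kappa$ times the identity. The $\ell^1$-ball of radius $x$ in $\R^j$ has volume $(2x)^j/j!$. Therefore
\begin{equation}\label{eq:small}
\P(|\mathcal J_{Y^\perp}y|_1\leq un)\leq\min\bigl\{(Cu)^{2p},\ (Cu/w(y))^{3p}\bigr\}.
\end{equation}

\emph{Nets.} On the event $\|Y^\perp\|\leq C\sqrt n$, the map $y\mapsto|\mathcal J_{Y^\perp}y|_1$ is $C_3n$-Lipschitz. We split the sphere in two, in the manner of \citet{RV09}. Choose $u_1$ so that the first bound in \eqref{eq:small} is at most $\rme^{-2p}$. If $w(y)\leq w_0$, Chebyshev's inequality shows that $y$ is within $2\sqrt{w_0}$ of a unit vector carried by an interval of at most $C\sqrt{w_0}\,n$ indices. For small $w_0$, such $y$ are thus covered by at most $\rme^p$ balls of radius $u_1/(2C_3)$ centered on the sphere. W.h.p.\ they all satisfy $|\mathcal J_{Y^\perp}y|_1\geq u_1n/2$.

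The set $\{w(y)>w_0\}$ contains a $u/(2C_3)$-net with at most $(C/u)^{2n}$ points. Since $3c>2$, the product $(C/u)^{2n}(Cu/w_0)^{3p}$ tends to $0$ for small $u$. This proves the third condition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:singular}}

For $\theta\in\cT'$, let $\mathcal E_\theta$ be the event that $\max_k|f_k(\theta)|\leq1/n$ and that $\theta$ is good for $Y^\perp$. The two requirements are independent, so $\P(\mathcal E_\theta)\geq\frac12(1-\rme^{-1/n^2})^n\geq\frac14n^{-2n}$. The pairs $(f_k(\theta),f_k(\theta'))$ are independent over $k$, with densities at most $\pi^{-2}u_k^{-2}$. Hence $\P(\mathcal E_\theta\cap\mathcal E_{\theta'})\leq n^{-4n}\prod_ku_k^{-2}$. For $S=\int_{\cT'}\mathbf 1_{\mathcal E_\theta}\,\rmd\mu(\theta)$, Lemma~\ref{lem:second} gives
\[
\P(S>0)\geq\frac{(\E S)^2}{\E S^2}\geq\kappa\,n^{-2K}.
\]
Let $\mathcal G$ be the set of vectors $\xi'$ such that some $\theta$ is good for $\mathcal Y\xi'$. On $\mathcal E_\theta$ we have $\xi-P_\theta\xi\in\mathcal G$ and $|P_\theta\xi|^2\leq2/n$. Thus the $1$-Lipschitz function $\mathrm{dist}(\xi,\mathcal G)$ is at most $1$ with probability at least $\kappa n^{-2K}$. By Gaussian concentration its mean is $O(\sqrt{\log n})$, and it is less than $\log n$ w.h.p.

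With Proposition~\ref{prop:approx}(c), this shows that w.h.p.\ some $\theta$ is good for a matrix $B$ with $\|V-B\|=o(\sqrt n)$. At the corresponding point $x^0=(b,\delta)$, \eqref{eq:mult} gives
\[
\|V\|\leq C\sqrt n,\qquad|F_V(x^0)|=o(n),\qquad|\mathcal J_Vy|_1\geq\kappa_1n|y|\quad\text{for all }y,
\]
for a constant $\kappa_1>0$. Let $D=DF_V(x^0)$. By separation of convex sets, the image under $D$ of the cube $\{|x|_\infty\leq\epsilon\}$ contains the Euclidean ball of radius $\kappa_1n\epsilon$.

Let $\tilde F(b',\delta')=b'^T(V[\delta']+E(\delta'))$. For $|x|_\infty\leq\epsilon\leq1$, the expansion used for \eqref{eq:mult} gives
\[
|\tilde F(x^0+x)-Dx|\leq o(n)+Cn\epsilon^2+C\vartheta n .
\]
Choose $\epsilon$ small, and then $\vartheta$ small, so that this is at most $\kappa_1n\epsilon$. The set-valued map
\[
x\longmapsto\{x':|x'|_\infty\leq\epsilon,\ Dx'=Dx-\tilde F(x^0+x)\}
\]
then has nonempty convex values and a closed graph on the cube. By Kakutani's theorem it has a fixed point $x$, and $\tilde F(x^0+x)=0$. Since $|b_\ell|\geq\kappa$, the first component of $x^0+x$ is nonzero for small $\epsilon$. \qed

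\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:twostep}}
\label{app:thm}

Write $\hat\delta=\hat d-d^0$. Since $d^0\in\mathcal K_A$, we have $R_V(\hat\delta)\leq R_V(0)$. By Jensen's inequality, $\log\cosh(\err(\hat d))\leq\Psi(\hat\delta)/p$.

\subsection{Finitely many octaves}

Let $c<2/3$. Use Proposition~\ref{prop:box} with $a=A+\bar d$, or Proposition~\ref{prop:global} if $A=\infty$. W.h.p.\ the criterion is finite, its minimum is attained, and $\Psi(\hat\delta)\leq C(1+\|V-Z\|_F^2/n)$. By Proposition~\ref{prop:approx},
\[
\|V-Z\|_F\leq\sqrt p\,\|V-Y\|+\|Y-Z\|_F=o_\P(n).
\]
In the Gaussian case $\|V-Z\|_F^2=O_\P(p+pn(n/N)^{2\beta})$. This proves (i). Corollary~\ref{cor:twostep} follows in the same way, because its search set contains $d^0$ and lies in $d^0+\cD$ w.h.p.

Let $c>2/3$ and $A\geq A_0=\bar d+a_0$. Proposition~\ref{prop:singular} with $E=0$ shows that the minimum is $-\infty$ w.h.p. Then $V[\hat\delta]$ has rank less than $p$ at every minimizer. By Corollary~\ref{cor:rank}, $\hat\delta\notin\cD$, that is, $\err(\hat d)>r$. This proves (ii).

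\subsection{All Fourier frequencies}

Now $\Delta=\infty$ and $n=m$. For a large integer $\Delta'$, put $\tau=2^{-\Delta'}$ and $m_1=\lfloor\tau m\rfloor$. Write $V=[V''\ V']$, where $V''$ contains the first $m_1$ columns. The results for $\Delta'$ octaves apply to $V'$, and to any fixed subset of its rows.

\emph{Proof of (i).} Take $\Delta'$ so large that $c/(1-\tau)\leq(c+2/3)/2$. On the columns of $V'$, the centered log-frequencies of $V$ exceed those of $V'$ by a constant $\omega\geq0$, and $\limsup_N\omega\to0$ as $\Delta'\to\infty$. Removing columns decreases a Gram determinant. Also $\log\det(I+S)\leq\tr S$ for $S$ positive semi-definite. Hence
\[
R_V(\delta)\geq R_{V'}(\delta)-2\omega|\delta|_1,\qquad R_V(0)\leq R_{V'}(0)+\|V''\|_F^2/\smin(V')^2 .
\]
Since $\smin(V')$ increases with $\Delta'$, it exceeds $\kappa\sqrt n$ w.h.p., with $\kappa$ independent of $\Delta'$. The coefficients of $\Psi$ in Propositions~\ref{prop:box} and~\ref{prop:global} are also bounded below independently of $\Delta'$, and $|\delta|_1\leq\Psi(\delta)+p$. So for each large $\Delta'$, w.h.p., uniformly over the search set,
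\[
R_V(\delta)-R_V(0)\geq\kappa\Psi(\delta)-2\omega p-C\|V''\|_F^2/n-o_\P(p),
\]
where $\kappa$ and $C$ do not depend on $\Delta'$. In particular the criterion is finite and its minimum is attained. By Proposition~\ref{prop:approx}(a), $\E\|V''\|_F^2\leq C\tau pn$. Letting $N\to\infty$ and then $\Delta'\to\infty$ gives $\Psi(\hat\delta)/p\to0$ in probability.

\emph{Proof of (ii).} Fix $\Delta'$ such that $(c-4\tau)/(1-\tau)>2/3$ and $c/(1-\tau)<1$. We use the last $4m_1$ rows to eliminate the first $m_1$ columns. Write
\[
V=\begin{pmatrix}P_1&P_2&P_3\\Q_1&Q_2&Q_3\end{pmatrix},
\]
where the column blocks are $k\leq m_1$, $m_1<k\leq2m_1$ and $k>2m_1$. Apply Lemma~\ref{lem:net}, with $\delta=0$, to the transpose of the block of $Y$ corresponding to $[Q_1\ Q_2]$, and use Proposition~\ref{prop:approx}(c). W.h.p.\ there is a matrix $Q^-$ with $Q^-Q_1=I$, $Q^-Q_2=0$ and $\|Q^-\|\leq C/\sqrt n$.

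Let $x_k=k/m_1$ and $a\geq2a_0$. Give the upper rows the exponents $\delta_\ell\in[-a_0,a_0]$, and the lower rows the exponent $-a$. Up to positive row factors, the reweighted matrix has entries $x_k^{\delta_\ell}V_{\ell k}$ in the upper rows and $x_k^{-a}V_{\ell k}$ in the lower rows. Let $P(\delta)=(x_k^{a+\delta_\ell}(P_1)_{\ell k})$. We have $x^a|\log x|^j\leq j!/a^j$ on $(0,1]$, so that
\[
\|P(\delta)\|\leq\sum_{j\geq0}(a_0/a)^j\|P_1\|\leq C\sqrt n .
\]
Subtract from the upper rows the product of $P(\delta)Q^-$ with the lower rows. The first block vanishes and the second is unchanged. The third changes by $P(\delta)Q^-Q_3\diag(x_k^{-a})$, whose norm is at most $C2^{-a}\sqrt n$.

After multiplication by bounded row factors, the upper rows take the form
\[
\bigl[\,0\quad[P_2\ P_3][\delta]+E(\delta)\,\bigr].
\]
Here $E$ is continuous and $\|E(\delta)\|\leq C2^{-a}\sqrt n$, with $C$ independent of $a$. The ratio of the dimensions of $[P_2\ P_3]$ tends to $(c-4\tau)/(1-\tau)\in(2/3,1)$. For $a$ large, Proposition~\ref{prop:singular} provides $\delta$ for which these rows are linearly dependent. Thus $R$ takes the value $-\infty$ on $\mathcal K_A$ w.h.p.\ when $A\geq A_0=\bar d+a$.

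At any minimizer, $V[\hat\delta]$ has rank less than $p$, and hence so does $V'[\hat\delta]$. Since $c/(1-\tau)<1$, Corollary~\ref{cor:rank} gives $\err(\hat d)>r$. \qed

\end{document}
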